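\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cB}{\mathcal B}
\newcommand{\MNV}{\mathrm{MNV}}
\newcommand{\MPV}{\mathrm{MPV}}
\newcommand{\Vertices}{\operatorname{Vert}}

\title[Maximal signed volumes: a short proof]{A short proof of the maximal signed volume formulas for $k$-increasing quasi-copulas, $k\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A quasi-copula, unlike a copula, may give a box a volume that is negative or larger than one. For $2\le k\le d$, Omladi\v c, Vuk and Zalar used linear programming to find the extreme volumes of boxes under $k$-increasing $d$-variate quasi-copulas. We give a short, self-contained proof of their formulas and of their description of an extremal example, in which we correct the lower endpoint of the box. The bounds follow from a coin-tossing identity. The extremal quasi-copula is written as a coefficient of a product of power series, which makes its $k$-increasing property evident. No linear program or extension theorem is needed.
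\end{abstract}

\maketitle

\section{Introduction}

By Sklar's theorem \cite{Sklar}, every multivariate distribution is obtained from its margins and a copula. Pointwise bounds of families of copulas belong to the larger class of quasi-copulas, for which the volume of a box may be negative. Arias-Garc\'ia, Mesiar and De Baets \cite{AGMB17} placed a chain of classes between the two by asking that all $k$-dimensional boxes in $[0,1]^d$ have nonnegative volume. These $k$-increasing quasi-copulas are all quasi-copulas if $k=1$, the supermodular ones if $k=2$, and the copulas if $k=d$.

How small and how large can the volume of a $d$-dimensional box be in each class? For $k=1$ this is part of Open Problem 5 in the survey \cite{AGMB20}. It was answered for $d=2,3,4$ in \cite{Nelsen,BMUF07,UF23}, for $d\le17$ in \cite{BOVZ}, and for every $d$ in \cite{OVZ1}. Omladi\v c, Vuk and Zalar \cite{OVZ} then settled the cases $2\le k\le d$, and theirs is the only earlier proof known to us. They relax the problem to a linear program, symmetrize it, change variables by induction on $k$, solve the dual program, and recover an optimizer by complementary slackness. To extend the optimizer to a $k$-increasing quasi-copula, they use the proof of \cite[Theorem 2.1]{BOVZ} and an induction over faces.

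We replace this argument by two computations. First, a coin-tossing identity shows that every volume is a convex combination of $0$ and $d-k+1$ explicit numbers. The uniform margins, the Lipschitz condition and the Fr\'echet--Hoeffding bounds play no part in this step. Second, each of these numbers is attained by a quasi-copula given on the whole cube by a product formula. A single expression for its volumes gives both the $k$-increasing property and the extreme value.

Several ingredients come from earlier work. Averaging over permutations of the coordinates is used in \cite{OVZ1,OVZ}. Grabisch and Miranda \cite{GM} had used it to bound the M\"obius transform of a capacity, and the case $k=1$ of our Proposition \ref{prop:bound} is essentially their argument. Passing to $k$-th differences is the main idea of \cite{OVZ}, and our product formula represents the piecewise multilinear function constructed there. The coin-tossing identity goes back to the problem of points; see \cite{KS}. The extremal vertex values are the discrete splines familiar from the study of $k$-monotone sequences \cite{Gig}, whose continuous analogues underlie the theory of Archimedean copulas \cite{MN}. Our contribution is the direct derivation of the bound and the product formula.

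Section \ref{sec:statements} contains the definitions and the two theorems. Section \ref{sec:towards} proves the bound (Proposition \ref{prop:bound}) and constructs the examples (Proposition \ref{prop:example}). Section \ref{sec:proofs} translates these propositions into the notation of the theorems, and Section \ref{sec:concluding} records two by-products.

\section{Statements of the main theorems}
\label{sec:statements}

Let $d\ge2$ and $0\le j\le d$. A \emph{$j$-box} is a product $\cB=\prod_{\ell=1}^d I_\ell\subseteq[0,1]^d$, where $I_\ell=[x_\ell,y_\ell]$ with $x_\ell<y_\ell$ for $\ell$ in a set $A$ of $j$ indices, and $I_\ell=\{x_\ell\}$ for $\ell\notin A$. For a vertex $u$ of $\cB$, let $S(u)$ be the number of $\ell\in A$ with $u_\ell=x_\ell$. The \emph{volume} of $\cB$ under $F:[0,1]^d\to\mathbb R$ is
\[
V_F(\cB)=\sum_{u\in\Vertices(\cB)}(-1)^{S(u)}F(u).
\]
We call $F$ \emph{$j$-increasing} if every $j$-box has nonnegative volume. Thus $0$-increasing means nonnegative, $1$-increasing means nondecreasing in each variable, and $2$-increasing means supermodular.

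A \emph{quasi-copula} is a $1$-increasing function $Q:[0,1]^d\to[0,1]$ with the following properties:
\begin{itemize}
\item it is \emph{grounded}: $Q(x)=0$ if some coordinate of $x$ is $0$;
\item it has \emph{uniform margins}: $Q(x)=x_\ell$ if all coordinates other than $x_\ell$ are $1$;
\item it satisfies the \emph{Lipschitz condition} $|Q(x)-Q(y)|\le\sum_\ell|x_\ell-y_\ell|$.
\end{itemize}
Consider the volumes of all $d$-boxes under all $k$-increasing quasi-copulas. As in \cite{OVZ}, $\MPV(d,k)$ denotes the largest of them and $\MNV(d,k)$ the most negative, with $\MNV(d,k)=0$ if none is negative.

Put $\alpha_i^{(2)}=1$ and $\gamma_i^{(2)}=d+1-i$ for $2\le i\le d$, and
\begin{equation}
\label{eq:recursion}
\alpha_i^{(j)}=\sum_{\ell=i}^d\alpha_\ell^{(j-1)},\qquad
\gamma_i^{(j)}=\sum_{\ell=i}^d\gamma_\ell^{(j-1)}\qquad(3\le j\le i\le d).
\end{equation}
The next two statements are \cite[Theorems 1 and 2]{OVZ}, with the correction explained in Remark \ref{rem:endpoint}.

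\begin{theorem}
\label{thm:min}
Let $2\le k\le d$. Then
\[
\MNV(d,k)=\min\Big(0,\ \min_{k\le i\le d}\frac{(-1)^{d-i}}{\gamma_i^{(k)}}\binom{d-k}{i-k}\Big).
\]
If the term with index $i_0$ equals $\MNV(d,k)$, then this volume is attained by a box $\cB$ and a $k$-increasing quasi-copula $Q$ with
\begin{equation}
\label{eq:realization}
\cB=[a,1]^d,\qquad a=1-\frac{\alpha_{i_0}^{(k)}}{\gamma_{i_0}^{(k)}},\qquad
Q(u)=q_{d-S(u)}\quad\text{for }u\in\Vertices(\cB),
\end{equation}
where
\begin{equation}
\label{eq:q}
q_i=\begin{cases}
0,&0\le i<i_0,\\
1/\gamma_{i_0}^{(k)},&i=i_0,\\
\sum_{j=1}^k(-1)^{j+1}\binom kj q_{i-j},&i_0<i\le d.
\end{cases}
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:max}
Let $2\le k\le d$. Then
\[
\MPV(d,k)=\max_{k\le i\le d}\frac{(-1)^{d-i}}{\gamma_i^{(k)}}\binom{d-k}{i-k}.
\]
If $i_0$ is a maximizing index, then this volume is attained by a box and a $k$-increasing quasi-copula satisfying \eqref{eq:realization} and \eqref{eq:q}.
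\end{theorem}

\begin{remark}
\label{rem:endpoint}
The December 2025 version of \cite{OVZ} prints $a=\alpha_{i_0}^{(k)}/\gamma_{i_0}^{(k)}$, but this ratio is the side length $1-a$. For example, if $d=4$ and $k=i_0=3$, the ratio is $2/3$, while uniform margins force $a=Q(a,1,1,1)=q_3=1/3$. The formulas for the extreme volumes are not affected.
\end{remark}

\section{Towards the proof of Theorems \ref{thm:min} and \ref{thm:max}}
\label{sec:towards}

We first bound the volumes and then show that the bounds are attained. Write $[t^m]f$ for the coefficient of $t^m$ in a formal power series $f$. For $0\le m\le d-k$ put
\[
c_m=\binom{m+k-1}{k-1}=[t^m](1-t)^{-k},\qquad
v_m=\frac{(-1)^m}{c_m}\binom{d-k}{m}=\frac1{c_m}[t^m](1-t)^{d-k}.
\]

\begin{proposition}
\label{prop:bound}
Let $1\le k\le d$, and let $F:[0,1]^d\to[0,1]$ be $j$-increasing for every $j\le k$. Then the volume $V_F(\cB)$ of any $d$-box $\cB$ is a convex combination of $0,v_0,\dots,v_{d-k}$.
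\end{proposition}

\begin{proof}
Let $p_n$ be the mean of $F$ over the vertices of $\cB$ with exactly $n$ coordinates at their lower endpoints. Define a linear functional $L$ on polynomials of degree at most $d$ by $L(t^n)=p_n$.

For $n+j\le d$, consider the $j$-dimensional faces of $\cB$ in which exactly $n$ of the fixed coordinates are at their lower endpoints. Each such face has $\binom jr$ vertices with $n+r$ lower coordinates, and these enter its volume with sign $(-1)^r$. By symmetry, all vertices of $\cB$ with $n+r$ lower coordinates lie in equally many of these faces. The mean volume of the faces is therefore
\[
\sum_{r=0}^j(-1)^r\binom jr p_{n+r}=L\big(t^n(1-t)^j\big).
\]
In particular, $L(t^n(1-t)^j)\ge0$ for $j\le k$, and $L((1-t)^d)=V_F(\cB)$.

Toss a coin $d$ times, with probability $t$ of tails. Either the $k$-th head appears after exactly $m$ tails, for some $m\le d-k$, or the total number $j$ of heads is less than $k$. This gives the polynomial identity
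\[
1=\sum_{m=0}^{d-k}c_m\,t^m(1-t)^k+\sum_{j=0}^{k-1}\binom dj t^{d-j}(1-t)^j.
\]
Apply $L$. All terms on the right become nonnegative, so the numbers $\lambda_m=c_mL(t^m(1-t)^k)\ge0$ have sum at most $L(1)=p_0\le1$. Expanding $(1-t)^{d-k}$ now gives
\[
V_F(\cB)=L\big((1-t)^{d-k}(1-t)^k\big)=\sum_{m=0}^{d-k}\lambda_mv_m.\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:example}
Let $2\le k\le d$, $0\le m\le d-k$ and $a=m/(m+k-1)$. There is a $k$-increasing quasi-copula $Q$ such that $V_Q([a,1]^d)=v_m$ and
\begin{equation}
\label{eq:vertices}
Q(u)=\frac1{c_m}[t^m]\frac{t^{S(u)}}{(1-t)^k}\qquad\text{for }u\in\Vertices([a,1]^d).
\end{equation}
\end{proposition}

\begin{proof}
For $m=0$ take $Q(x)=x_1\cdots x_d$. Let $m\ge1$, so that $0<a<1$. Let $g:[0,1]\to\mathbb R[t]$ be affine on $[0,a]$ and on $[a,1]$, with
\[
g(0)=0,\qquad g(a)=t,\qquad g(1)=1,
\]
and define
\[
Q(x_1,\dots,x_d)=\frac1{c_m}[t^m]\frac{g(x_1)\cdots g(x_d)}{(1-t)^k}.
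\]
Then $Q$ is grounded and satisfies \eqref{eq:vertices}. Since taking a coefficient is linear, a $j$-box $\cB$, written as in Section \ref{sec:statements}, has volume
\begin{equation}
\label{eq:volume}
V_Q(\cB)=\frac1{c_m}[t^m]\bigg((1-t)^{j-k}\prod_{\ell\in A}\frac{g(y_\ell)-g(x_\ell)}{1-t}\prod_{\ell\notin A}g(x_\ell)\bigg).
\end{equation}
For $\cB=[a,1]^d$ both products equal $1$, and the volume is $v_m$.

For $j\le k$, every factor in \eqref{eq:volume} is a power series with nonnegative coefficients. Indeed, $1/(1-t)$ is such a series, $g(x)$ is a nonnegative combination of $1$ and $t$, and for $x<y$ the increment $g(y)-g(x)$ is a nonnegative combination of $t$ and $1-t$. Hence $Q$ is $j$-increasing for $0\le j\le k$.

Each margin of $Q$ is affine on $[0,a]$ and on $[a,1]$. Its values at $0$, $a$, $1$ are $0$, $c_{m-1}/c_m=a$, $1$, so it is uniform. In particular, $0\le Q\le Q(1,\dots,1)=1$. Finally, as $Q$ is $2$-increasing, its increment when one variable goes from $x$ to $y>x$ is nondecreasing in each of the other variables. Raising these to $1$ shows that the increment is at most $y-x$. The increment is also nonnegative, so the Lipschitz condition follows by changing one variable at a time.
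\end{proof}

\section{Proofs of Theorems \ref{thm:min} and \ref{thm:max}}
\label{sec:proofs}

\begin{proof}[Proof of both theorems]
A grounded $(j+1)$-increasing function, where $j<d$, is $j$-increasing. To see this, take a factor $\{x\}$ of a $j$-box. If $x=0$, the volume is zero. Otherwise, replacing $\{x\}$ by $[0,x]$ gives a $(j+1)$-box of the same volume. Thus Proposition \ref{prop:bound} applies to every $k$-increasing quasi-copula. Each $v_m$ is attained by Proposition \ref{prop:example}, and $v_0=1>0$, so
\begin{equation}
\label{eq:answer}
\MNV(d,k)=\min(0,v_0,\dots,v_{d-k}),\qquad \MPV(d,k)=\max(v_0,\dots,v_{d-k}).
\end{equation}

It remains to match the notation. The identity $\sum_{r=0}^n\binom{r+s}{s}=\binom{n+s+1}{s+1}$ solves \eqref{eq:recursion}:
\[
\alpha_i^{(j)}=\binom{d-i+j-2}{j-2},\qquad \gamma_i^{(j)}=\binom{d-i+j-1}{j-1}.
\]
Hence $\gamma_i^{(k)}=c_{d-i}$, and the term with index $i$ in either theorem is $v_{d-i}$. So \eqref{eq:answer} gives both formulas.

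For the realization, use Proposition \ref{prop:example} with $m=d-i_0$. Then $\alpha_{i_0}^{(k)}/\gamma_{i_0}^{(k)}=(k-1)/(m+k-1)=1-a$. By \eqref{eq:vertices}, the value of $Q$ at a vertex with $S(u)=d-i$ is the coefficient of $t^i$ in $c_m^{-1}t^{i_0}(1-t)^{-k}$. This series starts with $c_m^{-1}t^{i_0}$, and its product with $(1-t)^k$ has no terms of degree above $i_0$. Its coefficients therefore satisfy \eqref{eq:q}.
\end{proof}

\section{Concluding remarks and future research}
\label{sec:concluding}

The proof has two by-products. First, cancelling factorials gives
\[
v_m=(-1)^m\binom{d-1}{m+k-1}\Big/\binom{d-1}{k-1}.
\]
So for $2\le k<d$ one finds the extremes by choosing $m\in\{0,\dots,d-k\}$ with $m+k-1$ as close as possible to $(d-1)/2$, with $m$ odd for $\MNV$ and even for $\MPV$. For instance, $\MNV(15,3)=-\binom{14}{7}/91=-264/7$ and $\MPV(15,3)=\binom{14}{6}/91=33$, in agreement with \cite[Tables 1 and 2]{OVZ}.

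Second, \cite[Section 5]{OVZ} asks about the extreme volumes of supermodular aggregation functions in higher dimensions. These are the $1$- and $2$-increasing functions $F:[0,1]^d\to[0,1]$ with $F(0,\dots,0)=0$ and $F(1,\dots,1)=1$. They satisfy the hypotheses of Proposition \ref{prop:bound} with $k=2$, and they include the $2$-increasing quasi-copulas. This proves the following.

\begin{corollary}
For $d\ge2$, the largest volume of a $d$-box under a supermodular aggregation function is $\MPV(d,2)$. The most negative volume, taken to be $0$ if none is negative, is $\MNV(d,2)$.
\end{corollary}

Our argument does not give the extreme volumes for $k=1$. Proposition \ref{prop:bound} still holds there, but the Lipschitz condition no longer follows from the other axioms, and the bound is not sharp for quasi-copulas. It would be interesting to have an equally short proof of the formulas of \cite{OVZ1} for that case.

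\end{document}
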